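\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Uu}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lag}{\mathcal L}
\newcommand{\gap}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Sad}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\ws}{w^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}[1]{\textup{(A$_{#1}$)}}
\newcommand{\Hyp}{\textup{(H)}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Pathwise Convergence Proof for\\ Stochastic Bregman Primal-Dual Splitting}
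\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silveti-Falls, Molinari and Fadili bounded the ergodic Lagrangian gap of a stochastic Bregman primal-dual method on reflexive Banach spaces, and showed that almost sure weak cluster points of the averages are saddle points in mean. We give a short proof of this theorem by following one sample path at a time. An exact energy identity and a scalar quadratic inequality replace the conditional-expectation analysis of the noise. The conclusion is stronger: almost surely, every weak cluster point of the averages is itself a saddle point, even if the noise is biased. With one more lemma, the same identity gives almost sure weak and strong convergence of the iterates, without asymptotic regularity or maximal monotonicity.
\end{abstract}

\noindent\textbf{Key words.} Bregman divergence; primal-dual splitting; relative smoothness; inexact gradients; ergodic convergence; Banach space.

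\smallskip
\noindent\textbf{AMS subject classifications.} 49J52, 65K05, 65K10.

\section{Introduction}

\subsection{Problem Statement and Algorithm}
We look for a saddle point, minimizing in $x\in\X_p$ and maximizing in $\mu\in\X_d$, of
\[
\Lag(x,\mu)=f(x)+g(x)+\iota_{\Cc_p}(x)+\ip{Tx}{\mu}-h^*(\mu)-l^*(\mu)-\iota_{\Cc_d}(\mu).
\]
Here $\iota$ denotes an indicator function. Writing $\Gamma_0$ for the proper convex lower semicontinuous functions, we adopt the standing hypotheses of Silveti-Falls, Molinari and Fadili \cite{SMF}.
\begin{itemize}
\item[\Hyp] $\X_p,\X_d$ are real reflexive Banach spaces, $\Cc_p,\Cc_d$ are closed convex subsets, and $T:\X_p\to\X_d^*$ is bounded and linear. We have $f,g\in\Gamma_0(\X_p)$, with $f$ finite on $\Cc_p$ and G\^ateaux differentiable on $\inte\Cc_p$, and $\Cc_p\cap\dom g\ne\emptyset$. The same holds for $h^*,l^*,\Cc_d$ on $\X_d$. The set $\Sad$ of saddle points of $\Lag$ is nonempty.
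\end{itemize}
For a function $\psi$, convex or not, that is differentiable at $z$, put
\[
D_\psi(w,z)=\psi(w)-\psi(z)-\ip{\nabla\psi(z)}{w-z}.
\]
Let $D_p,D_d$ be these divergences for two entropies $\phi_p,\phi_d$. With step sizes $\lambda_k,\nu_k$ and random gradient errors $\delta_k^p,\delta_k^d$, the algorithm of \cite{SMF} is
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&=\argmin_{x\in\Cc_p}\Big\{g(x)+\ip{\nabla f(x_k)+\delta_k^p+T^*\mu_k}{x}+\tfrac1{\lambda_k}D_p(x,x_k)\Big\},\\
\mu_{k+1}&=\argmin_{\mu\in\Cc_d}\Big\{l^*(\mu)+\ip{\nabla h^*(\mu_k)+\delta_k^d-T(2x_{k+1}-x_k)}{\mu}+\tfrac1{\nu_k}D_d(\mu,\mu_k)\Big\}.
\end{aligned}
\end{equation}

\subsection{Contribution and Prior Work}
Iteration \eqref{alg} extends the methods of \cite{CP11,CP16,Condat,Vu}. Our subject is the main theorem about it, the ergodic convergence result \cite[Theorem~4.1]{SMF}. Its original proof has three parts: a componentwise energy estimate, three lemmas comparing each step with a noiseless step in conditional expectation, and a passage to the limit by Fatou's lemma. We know of no other proof in this generality.

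Short treatments of the first part are known. He and Yuan \cite{HY} viewed primal-dual splitting as a preconditioned proximal point method. Valkonen \cite{Val} and Jiang and Vandenberghe \cite{JV} did so with a Bregman kernel that contains the coupling term. Lu and Yang \cite{LY} obtained a four-line Euclidean proof of the ergodic rate, which also allows errors on bounded domains. These analyses are deterministic. Our energy identity is their argument with the remainders kept.

Our simplification is to remove the second and third parts. Schmidt, Le Roux and Bach \cite{SLB} bound inexact proximal gradient iterates by the accumulated error, through a quadratic inequality, and observe that accumulated errors of order $o(\sqrt k)$ can be tolerated. Rasch and Chambolle \cite[Theorem~3.2]{RC} use this device for primal-dual splitting in Hilbert spaces, with the gap tested at a saddle point. We observe that the noise hypotheses of \cite{SMF} put almost every sample path in this regime, and that a single scalar bound then controls the gap at \emph{all} test points. The ergodic theorem thus needs no comparison step, no conditioning, and no exchange of limit and expectation.

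We also derive the two pointwise convergence theorems of \cite{SMF}, reading the coercivity hypothesis as explained in Remark~\ref{rem:ass}. There we keep the noiseless comparison step of \cite{SMF}, Opial's scheme \cite{Opial}, and the countable dense set of Combettes and Pesquet \cite{CoPe}. A convexity argument replaces asymptotic regularity and the theory of maximal monotone operators. The hypotheses \A{10} and (PW$_2$) of \cite{SMF} turn out to be unnecessary.

\subsection{Paper Organization}
Section~\ref{sec:not} fixes notation and lists the classical facts we use. Section~\ref{sec:est} contains the assumptions and estimates, and Section~\ref{sec:conv} the convergence theorems. The proof of the main result, Theorem~\ref{thm:erg}, uses only Lemmas~\ref{lem:pos}--\ref{lem:path}. No result of \cite{SMF} is invoked.

\section{Notations and preliminary facts}\label{sec:not}

\subsection{Basic notation}
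We work in $\X=\X_p\times\X_d$, normed by $\|(x,\mu)\|^2=\|x\|^2+\|\mu\|^2$. Generic points are $w=(x,\mu)$ and $z=(x',\mu')$. Put
\begin{gather*}
F(w)=f(x)+h^*(\mu),\qquad G(w)=g(x)+l^*(\mu),\qquad \phi(w)=\phi_p(x)+\phi_d(\mu),\\
\Cc=\Cc_p\times\Cc_d,\qquad \Q=\Cc\cap\dom G,\qquad \Uu=\Uu_p\times\Uu_d=(\inte\Cc)\cap\dom\partial G,\\
w_k=(x_k,\mu_k),\qquad \bar w_k=(\bar x_k,\bar\mu_k)=\frac1k\sum_{i=1}^kw_i,\qquad \Delta_k=(\delta_k^p,\delta_k^d).
\end{gather*}
The operator $Jw=(T^*\mu,-Tx)$ is skew: $\ip{Jw}{z}=-\ip{Jz}{w}$. For $z\in\X$ and $w\in\Q$, the Lagrangian gap is
\[
\gap(z,w)=\Lag(x',\mu)-\Lag(x,\mu')=(F+G+\iota_\Cc)(z)-(F+G)(w)+\ip{Jw}{z}.
\]
Thus $\gap(\cdot,w)\in\Gamma_0(\X)$, and the definition of a saddle point reads
\begin{equation}\label{eq:S}
\Sad=\{z\in\X:\ \gap(z,w)\le0\ \text{ for all }w\in\Q\}.
\end{equation}
In particular, $\Sad$ is a closed convex set contained in $\Q$. For $z\in\Q$ and $\ws\in\Sad$ we have $\gap(z,\ws)=-\gap(\ws,z)\ge0$.

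A $\Gamma_0$ function on a Banach space is weakly lower semicontinuous. It is continuous on the interior of its domain and along each closed segment in its domain \cite{Zal}. The domain of its subdifferential is dense in its domain \cite{BR}.

\subsection{Bregman divergence notation}
Expanding the definition gives the three-point identity \cite{CT}
\begin{equation}\label{eq:3pt}
\ip{\nabla\psi(y)-\nabla\psi(z)}{z-w}=D_\psi(w,y)-D_\psi(w,z)-D_\psi(z,y).
\end{equation}
Let $\lambda_\infty,\nu_\infty$ be the limits of the step sizes. For $k\in\N\cup\{\infty\}$ we use the coupled kernel of \cite{Val,JV} and two associated divergences:
\[
H_k(w)=\frac{\phi_p(x)}{\lambda_k}+\frac{\phi_d(\mu)}{\nu_k}-\ip{Tx}{\mu},\qquad V_k=D_{H_k},\qquad B_k=V_k-D_F .
\]
Explicitly,
\[
V_k(w,z)=\frac{D_p(x,x')}{\lambda_k}+\frac{D_d(\mu,\mu')}{\nu_k}-\ip{T(x-x')}{\mu-\mu'},
\]
which is the quantity written $\frac1{\Lambda_k}D-M$ in \cite{SMF}.

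\subsection{Probabilistic notation and preliminaries}
The starting point $w_0\in\Uu$ is deterministic, and $\F_k=\sigma(w_0,\dots,w_k)$. Random vectors are strongly measurable, and updates are taken to be measurable functions of their data. By Pettis' theorem, almost sure weak limits of random vectors are again random vectors.

A series of nonnegative random variables with summable expectations converges almost surely. For the pointwise results we also need the Robbins--Siegmund theorem \cite{RS}: if $v_k,a_k\ge0$ are $\F_k$-measurable, $\sum_ka_k<\infty$ a.s., and $\E[v_{k+1}\mid\F_k]\le v_k+a_k$, then $(v_k)$ has a finite limit a.s.

\section{Main assumptions and estimations}\label{sec:est}

\subsection{Main assumptions}
We keep the labels of \cite{SMF}. The ergodic theorem involves only the first five.
\begin{itemize}
\item[\A1] $\phi_p\in\Gamma_0(\X_p)$ has domain $\Cc_p$ and is differentiable on $\inte\Cc_p$, where $D_f\le L_pD_p$. The same holds for $\phi_d$, with $D_{h^*}\le L_dD_d$. The steps in \eqref{alg}, with or without errors, have unique solutions, which lie in $\inte\Cc_p$ and $\inte\Cc_d$.
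\item[\A2] $(\lambda_k)$ and $(\nu_k)$ are positive, nondecreasing and bounded.
\item[\A3] There are $\varepsilon\ge0$ and a function $d\ge0$ such that, for distinct $w,z\in\Uu$,
\[
V_\infty(w,z)\ge L_pD_p(x,x')+L_dD_d(\mu,\mu')+\varepsilon\, d(w,z).
\]
\item[\A4] $\E[\Delta_k\mid\F_k]=0$ for all $k$.
\item[\A5] We are in one of three cases:
\begin{itemize}
\item[(I)] $\Delta_k=0$ a.s.\ for all $k$;
\item[(II)] $\Uu$ is bounded and $\sum_k\E\|\Delta_k\|<\infty$;
\item[(III)] $D_p(x,x')\ge\frac{m_p}2\|x-x'\|^2$ and $D_d(\mu,\mu')\ge\frac{m_d}2\|\mu-\mu'\|^2$ for some $m_p,m_d>0$ with $\lambda_\infty\nu_\infty\|T\|^2<m_pm_d$, and $\sum_k\E\|\Delta_k\|^2<\infty$.
\end{itemize}
\item[\A6] For bounded sequences $(y_n),(z_n)$ in $\inte\Cc$, $d(y_n,z_n)\to0$ implies $y_n-z_n\to0$.
\item[\A7] For some $\ws\in\Sad$, the sublevel sets of $V_\infty(\ws,\cdot)$ in $\Uu$ are bounded.
\item[\A8] If $(z_n)\subset\inte\Cc$ is bounded and $z_{n+1}-z_n\to0$, then $\nabla\phi(z_{n+1})-\nabla\phi(z_n)\to0$.
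\item[\A9] If $(z_n)\subset\inte\Cc$ and $z_n\rightharpoonup z$, then $\nabla\phi(z_n)\rightharpoonup\nabla\phi(z)$. At boundary points, $\nabla\phi$ stands for a fixed extension of the gradient.
\item[\A{11}] There are $q\in\{f,g\}$, $m>0$ and a convex entropy $\psi$ with $\dom\psi\supset\Cc_p$ such that
\[
q(x)-q(x')-\ip{u}{x-x'}\ge mD_\psi(x,x')\qquad(x\in\Cc_p\cap\dom g,\ x'\in\Uu_p,\ u\in\partial q(x')).
\]
\end{itemize}

\begin{remark}\label{rem:ass}
These conditions are those of \cite{SMF} or weaker, subject to three points of reading. The last two do not concern the ergodic theorem.

In \A5(III), the text of \cite{SMF} displays the summability condition for $\delta_k^p$ only, while its proofs use it for both errors. In \A{11} we have corrected a sign misprint in \cite[Definition~2.4]{SMF}.

In \cite{SMF}, \A7 asks that $D_\phi(w,\cdot)$ or $d(w,\cdot)$ be coercive for interior $w$. The proof there applies this at a saddle point, through the inequality in \A3, and so needs the coercive term to have positive coefficients in that inequality. Read in this way, it implies our \A7. We make no claim for other readings. In cases (II) and (III) our \A7 holds automatically; for (III), see \eqref{eq:c}.
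\end{remark}

\subsection{Main estimations}
Throughout this subsection, \Hyp{} and \A1--\A3 are in force. We first extend the step size condition to all feasible test points.

\begin{lemma}\label{lem:pos}
The set $\Uu$ is dense in $\Q$. On $\Q\times\Uu$ we have $0\le B_k\le V_k$ and $V_\infty\le V_{k+1}\le V_k$.
\end{lemma}
\begin{proof}
By \A2 and $D_F\ge0$, the only inequality to prove is $B_k(w,z)\ge0$. Fix $z\in\Uu$. For $w\in\Uu$ it follows from \A1--\A3. It extends to $w\in\Q\cap\inte\Cc$, since $\Uu$ is dense in that set and $B_k(\cdot,z)$ is continuous on $\inte\Cc$. For any $w\in\Q$, the segment $[z,w)$ lies in $\Q\cap\inte\Cc$, and $B_k(\cdot,z)$ is continuous on $[z,w]$. This gives both claims.
\end{proof}

Since $\nabla H_k(w)=(\lambda_k^{-1}\nabla\phi_p(x)-T^*\mu,\ \nu_k^{-1}\nabla\phi_d(\mu)-Tx)$, the two optimality conditions of \eqref{alg} are the components of
\begin{equation}\label{eq:incl}
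u_k:=\nabla H_k(w_k)-\nabla H_k(w_{k+1})-\nabla F(w_k)-Jw_{k+1}-\Delta_k\ \in\ \partial G(w_{k+1}).
\end{equation}
In particular, all iterates lie in $\Uu$. For $w\in\Q$, the remainder
\begin{equation}\label{eq:rho}
\rho_k(w)=B_k(w_{k+1},w_k)+D_F(w,w_k)+\big[G(w)-G(w_{k+1})-\ip{u_k}{w-w_{k+1}}\big]
\end{equation}
is therefore a sum of three nonnegative terms.

\begin{lemma}\label{lem:energy}
For all $w\in\Q$ and $k\ge0$,
\begin{equation}\label{eq:energy}
\gap(w_{k+1},w)+V_k(w,w_{k+1})+\rho_k(w)=V_k(w,w_k)+\ip{\Delta_k}{w-w_{k+1}}.
\end{equation}
Consequently, for $k\ge1$,
\begin{equation}\label{eq:sum}
k\,\gap(\bar w_k,w)+V_k(w,w_k)\le V_0(w,w_0)+\sum_{i<k}\ip{\Delta_i}{w-w_{i+1}}.
\end{equation}
\end{lemma}
\begin{proof}
Write $y=w_k$ and $z=w_{k+1}$. By \eqref{eq:3pt}, the definition of $D_F$, and skewness,
\begin{align*}
\ip{\nabla H_k(y)-\nabla H_k(z)}{z-w}&=V_k(w,y)-V_k(w,z)-V_k(z,y),\\
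\ip{\nabla F(y)}{z-w}&=F(z)-F(w)-D_F(z,y)+D_F(w,y),\\
\ip{Jz}{z-w}&=\ip{Jw}{z}.
\end{align*}
Substituting these into the term $\ip{u_k}{z-w}$ of \eqref{eq:rho} gives \eqref{eq:energy}. For \eqref{eq:sum}, add the identities for $i<k$ and use $\rho_i\ge0$, $V_{i+1}\le V_i$, and the convexity of $\gap(\cdot,w)$.
\end{proof}

The next lemma is all that the ergodic theorem needs to know about the noise.

\begin{lemma}\label{lem:path}
Assume \A5 and fix $\ws\in\Sad$. Put $s_k=\sum_{i<k}\|\Delta_i\|$ and $r_k=\max_{1\le i\le k}\|w_i-\ws\|$. Then $s_k(1+r_k)=o(k)$ almost surely.
\end{lemma}
\begin{proof}
In case (I), $s_k=0$. In case (II), $(s_k)$ and $(r_k)$ are almost surely bounded.

In case (III), the quadratic form $\frac{m_p}{2\lambda_\infty}a^2+\frac{m_d}{2\nu_\infty}b^2-\|T\|ab$ is positive definite. So there is $c>0$ with
\begin{equation}\label{eq:c}
V_k(w,z)\ge V_\infty(w,z)\ge c\|w-z\|^2\qquad(w\in\Q,\ z\in\Uu).
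\end{equation}
Apply \eqref{eq:sum} with $w=\ws$ at an index where the maximum $r_k$ is attained. The gap is nonnegative, so $cr_k^2\le V_0(\ws,w_0)+s_kr_k$, and hence
\begin{equation}\label{eq:r}
r_k\le\sqrt{V_0(\ws,w_0)/c}+s_k/c .
\end{equation}
Almost surely $\sum_i\|\Delta_i\|^2<\infty$. By Cauchy--Schwarz, $s_k\le s_n+\sqrt k\,\big(\sum_{i\ge n}\|\Delta_i\|^2\big)^{1/2}$ for every $n$. Thus $s_k=o(\sqrt k)$, and \eqref{eq:r} gives $r_k=o(\sqrt k)$.
\end{proof}

Unbiasedness enters only through the last lemma, which serves Remark~\ref{rem:mean} and the pointwise results.

\begin{lemma}\label{lem:mart}
Assume \A4 and \A5.
\begin{itemize}
\item[(a)] For $w\in\Q$, the variables $\xi_k=\ip{\Delta_k}{w-w_{k+1}}$ are integrable, and $\E[\xi_k\mid\F_k]\le\E[e_k\mid\F_k]$ for some $e_k\ge0$ with $\sum_k\E e_k<\infty$.
\item[(b)] For $\ws\in\Sad$, we have $\sup_k\E V_k(\ws,w_k)<\infty$. Almost surely, $V_k(\ws,w_k)$ has a finite limit and $\rho_k(\ws)\to0$.
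\end{itemize}
\end{lemma}
\begin{proof}
(a) In cases (I) and (II), take $e_k=|\xi_k|$. In case (III), let $\hat w$ be the result of an error-free step from $w_k$, which is $\F_k$-measurable. Subtract the two instances of \eqref{eq:incl}. Monotonicity of $\partial G+J$ and \eqref{eq:c} give
\[
2c\|\hat w-w_{k+1}\|^2\le\ip{\nabla H_k(\hat w)-\nabla H_k(w_{k+1})}{\hat w-w_{k+1}}\le\ip{\Delta_k}{\hat w-w_{k+1}}.
\]
So $\|\hat w-w_{k+1}\|\le\|\Delta_k\|/(2c)$, and $\xi_k\le\ip{\Delta_k}{w-\hat w}+e_k$ with $e_k=\|\Delta_k\|^2/(2c)$. By \eqref{eq:r}, $w_{k+1}$ is square integrable, and hence so is $\hat w$. Thus $\xi_k$ and $\ip{\Delta_k}{w-\hat w}$ are integrable, and the latter has conditional mean zero by \A4.

(b) Take $w=\ws$ and $v_k=V_k(\ws,w_k)\ge0$. By \eqref{eq:energy}, $v_{k+1}+\rho_k(\ws)\le v_k+\xi_k$. Taking expectations and summing bounds both $\sup_k\E v_k$ and $\sum_k\E\rho_k(\ws)$ by $v_0+\sum_k\E e_k$. Conditioning on $\F_k$ instead, the Robbins--Siegmund theorem gives the convergence of $(v_k)$.
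\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Ergodic Convergence}
Parts (i) and (iii) below contain \cite[Theorem~4.1]{SMF}. Part (ii) is the stronger statement through which we prove (iii).

\begin{theorem}\label{thm:erg}
Assume \Hyp{} and \A1--\A3.
\begin{itemize}
\item[(i)] For all $k\ge1$ and $w=(x,\mu)\in\Q$, almost surely,
\[
\Lag(\bar x_k,\mu)-\Lag(x,\bar\mu_k)\le\frac{V_0(w,w_0)}k+\frac1k\sum_{i=0}^{k-1}\ip{\Delta_i}{w-w_{i+1}}.
\]
Hence, whenever the right-hand side below is defined,
\begin{equation}\label{eq:rate}
\E\big[\Lag(\bar x_k,\mu)-\Lag(x,\bar\mu_k)\big]\le\frac{V_0(w,w_0)}k+\frac1k\sum_{i=0}^{k-1}\E\ip{\Delta_i}{w-w_{i+1}}.
\end{equation}
\item[(ii)] Under \A5, almost surely every weak sequential cluster point of $(\bar w_k)$ is a saddle point.
\item[(iii)] Under \A4 and \A5, if a subsequence $\bar w_{k_j}$ converges weakly to $w_\infty$ almost surely, then $\E[w_\infty]$ is a saddle point.
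\end{itemize}
\end{theorem}
\begin{proof}
(i) Drop $V_k(w,w_k)\ge0$ from \eqref{eq:sum} and divide by $k$.

(ii) Fix a sample path on which the conclusion of Lemma~\ref{lem:path} holds. On this path, \eqref{eq:sum} gives, for every $w\in\Q$,
\[
\gap(\bar w_k,w)\le\frac{V_0(w,w_0)+s_k\big(\|w-\ws\|+r_k\big)}{k}\longrightarrow0 .
\]
By weak lower semicontinuity, any weak sequential cluster point $z$ satisfies $\gap(z,w)\le0$ for all $w\in\Q$. By \eqref{eq:S}, $z\in\Sad$.

(iii) By (ii), $w_\infty\in\Sad$ almost surely. Its mean lies in every closed half-space containing $\Sad$, and therefore in the closed convex set $\Sad$.
\end{proof}

\begin{remark}\label{rem:mean}
The statement in \cite{SMF} presupposes that $\E[w_\infty]$ exists. It always does. In case (I), $w_\infty$ is deterministic, and in case (II) it is bounded. In case (III), weak lower semicontinuity and convexity of $\|\cdot\|^2$, Fatou's lemma, \eqref{eq:c} and Lemma~\ref{lem:mart}(b) give
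\[
\E\|w_\infty-\ws\|^2\le\sup_k\E\|w_k-\ws\|^2\le c^{-1}\sup_k\E V_k(\ws,w_k)<\infty .
\]
Also, under \A4 and \A5, Lemma~\ref{lem:mart}(a) shows that the sums in \eqref{eq:rate} are defined and bounded above. The expected gap is then at most $O(1/k)$.
\end{remark}

\subsection{Pointwise Convergence}
We identify cluster points through the gap, as for the averages. The argument allows $\varepsilon=0$ and never uses $w_{k+1}-w_k\to0$.

\begin{proposition}\label{prop:cluster}
Assume \Hyp, \A1--\A5, \A7 and \A8. Almost surely, $(w_k)$ is bounded and all its weak sequential cluster points lie in $\Sad$.
\end{proposition}
\begin{proof}
First, \A8 implies that $\nabla\phi$ is uniformly continuous on bounded subsets of $\inte\Cc$. Indeed, given bounded sequences there with $y_n-z_n\to0$, apply \A8 to $y_1,z_1,y_2,z_2,\dots$ after subdividing each segment $[z_n,y_{n+1}]$ into steps of length at most $1/n$.

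Take $\ws$ as in \A7. Fix a path on which $\Delta_k\to0$ and the almost sure conclusions of Lemma~\ref{lem:mart}(b) hold. Then $V_\infty(\ws,w_k)\le V_k(\ws,w_k)$ is bounded above, so $(w_k)$ is bounded.

Fix $w\in\Q$ and put $\ell_k(y)=B_k(y,w_k)-B_k(y,w_{k+1})$. Since $\rho_k(w)\ge D_F(w,w_k)$ and $V_k\ge B_k$, identity \eqref{eq:energy} gives
\[
\gap(w_{k+1},w)\le\ell_k(w)+\ip{\Delta_k}{w-w_{k+1}} .
\]
The last term tends to $0$. By \eqref{eq:S} and weak lower semicontinuity, it suffices to show that $\limsup_k\ell_k(w)\le0$.

Let $z$ be an iterate, and let $y$ be an iterate or $w$. For small $t>0$, the inequality $B_k\le V_0$ and uniform continuity give
\[
B_k\big(z+t(y-z),z\big)\le\int_0^t\ip{\nabla H_0(z+s(y-z))-\nabla H_0(z)}{y-z}\,ds\le t\,\eta(t),
\]
where $\eta$ is independent of $k,y,z$ and $\eta(t)\to0$ as $t\downarrow0$. The function $\ell_k$ is affine, and $-B_k(\cdot,w_{k+1})\le\ell_k\le B_k(\cdot,w_k)$ on $\Q$ by Lemma~\ref{lem:pos}. Evaluating it at $w_{k+1}+t(w_k-w_{k+1})$ and at $w_k+t(w-w_k)$ yields
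\[
(1-t)\ell_k(w_{k+1})+t\ell_k(w_k)\ge-t\eta(t),\qquad (1-t)\ell_k(w_k)+t\ell_k(w)\le t\eta(t).
\]
Now $0\le\ell_k(w_{k+1})=B_k(w_{k+1},w_k)\le\rho_k(\ws)\to0$. Let $k\to\infty$ and then $t\downarrow0$. The first inequality gives $\liminf_k\ell_k(w_k)\ge0$, and with this the second gives $\limsup_k\ell_k(w)\le0$.
\end{proof}

\begin{theorem}\label{thm:weak}
Assume \Hyp, \A1--\A5 and \A7--\A9, and let $\X$ be separable. Assume also one of the following:
\begin{itemize}
\item[(i)] $\Sad$ has a single element;
\item[(ii)] $\Sad\subset\inte\Cc$, and $\phi$ is strictly convex on $\inte\Cc$, as it is for Legendre entropies;
\item[(iii)] $\varepsilon>0$ and \A6 holds.
\end{itemize}
Then $(w_k)$ almost surely converges weakly to an $\Sad$-valued random vector.
\end{theorem}
\begin{proof}
Let $\Sad_0$ be a countable dense subset of $\Sad$. Fix a path on which Proposition~\ref{prop:cluster} applies and $V_k(y,w_k)$ converges for every $y\in\Sad_0$. By Lemma~\ref{lem:mart}(b), almost every path qualifies. By reflexivity, it suffices to show that any two weak sequential cluster points $w^1=(x^1,\mu^1)$ and $w^2=(x^2,\mu^2)$ coincide. Both lie in $\Sad$, which settles case (i).

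For $y,z\in\Sad_0$, the sequence
\[
\ip{\nabla H_k(w_k)}{y-z}=H_k(y)-H_k(z)-V_k(y,w_k)+V_k(z,w_k)
\]
converges. By \A9 and the weak continuity of $T$ and $T^*$, its limit is $\ip{\nabla H_\infty(w^i)}{y-z}$ for both $i=1$ and $i=2$. So the continuous functional $\nabla H_\infty(w^1)-\nabla H_\infty(w^2)$ vanishes on $\Sad_0-\Sad_0$, and hence on $\Sad-\Sad$. In particular,
\begin{equation}\label{eq:two}
\ip{\nabla H_\infty(w^1)-\nabla H_\infty(w^2)}{w^1-w^2}=0 .
\end{equation}

In case (ii), the four numbers $\Lag(x^i,\mu^j)$ all equal the saddle value, so their alternating sum $\ip{T(x^1-x^2)}{\mu^1-\mu^2}$ is zero. The coupling term therefore drops out of \eqref{eq:two}. Strict monotonicity of $\nabla\phi_p$ and $\nabla\phi_d$ gives $w^1=w^2$.

In case (iii), suppose $w^1\ne w^2$. By Lemma~\ref{lem:pos}, choose distinct $y_n,z_n\in\Uu$ with $y_n\to w^1$ and $z_n\to w^2$. By \A3, \A9 and \eqref{eq:two},
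\[
\varepsilon d(y_n,z_n)\le V_\infty(y_n,z_n)+V_\infty(z_n,y_n)=\ip{\nabla H_\infty(y_n)-\nabla H_\infty(z_n)}{y_n-z_n}\to0 .
\]
Then \A6 gives $y_n-z_n\to0$, a contradiction.
\end{proof}

\subsection{Strong Convergence under Relative Strong Convexity}
The entropy $\psi$ is \emph{sequentially consistent} on $\Uu_p$ if, for every bounded $K\subset\Uu_p$ and every $t>0$,
\[
\theta(K,t):=\inf\{D_\psi(x,x'):\ x'\in K,\ \|x-x'\|=t\}>0 .
\]

\begin{theorem}\label{thm:strong}
Assume \Hyp, \A1--\A5 and \A{11}, and let $\ws=(x^\star,\mu^\star)\in\Sad$. If $\psi$ is sequentially consistent on $\Uu_p$ and $D_\psi(x^\star,\cdot)$ has bounded sublevel sets, then $x_k\to x^\star$ almost surely. If the corresponding dual assumptions also hold, then $w_k\to\ws$ almost surely.
\end{theorem}
\begin{proof}
Each of the last two terms of \eqref{eq:rho} is the sum of a nonnegative primal part and a nonnegative dual part. By \A{11}, $\rho_k(\ws)$ is thus at least $mD_\psi(x^\star,x_k)$ if $q=f$, and at least $mD_\psi(x^\star,x_{k+1})$ if $q=g$. By Lemma~\ref{lem:mart}(b), $D_\psi(x^\star,x_k)\to0$ almost surely.

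On such a path, the set $K=\{x_k:k\in\N\}$ is bounded. The function $D_\psi(\cdot,x_k)$ is convex, nonnegative and zero at $x_k$, so it is nondecreasing along rays from $x_k$. Hence $\|x_k-x^\star\|\ge t>0$ implies $D_\psi(x^\star,x_k)\ge\theta(K,t)>0$, which can happen for only finitely many $k$. The dual argument is identical.
\end{proof}

\end{document}
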